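\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\def\bA{\mathbf A}\def\bE{\mathbf E}\def\bF{\mathbf F}\def\bG{\mathbf G}
\def\bI{\mathbf I}\def\bK{\mathbf K}\def\bM{\mathbf M}\def\bP{\mathbf P}
\def\bQ{\mathbf Q}\def\bW{\mathbf W}\def\bY{\mathbf Y}\def\one{\mathbf 1}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\R{\mathbb R}
\def\cS{\mathcal S}\def\cN{\mathcal N}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\col}{col}

\begin{document}
\title{Minimax Estimation of Low-Rank Markov Chains\\ for Every Stationary Distribution and Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

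\begin{abstract}
Zhang and Wang showed that a low-rank Markov chain can be estimated from one trajectory at a nearly optimal rate if it mixes quickly and its stationary distribution is almost uniform. They left open the correct dependence on these two features. We determine it. For every stationary distribution with no atom above $1/2$, every rank $r\ge2$ and every mixing time $\tau$, we find the local minimax total variation risk for the frequency matrix up to universal constants. When no state has mass above $1/(2r)$, the risk after $n$ steps is of order $\sum_i\min\{\pi_i,\sqrt{r\pi_i/n}\}+\min\{1,\sqrt{r\tau/n}\}$. The number of states does not appear, imbalance makes the problem easier, and slow mixing has an additive cost. We also find the sample complexity of the transition matrix under the average and the maximum row loss, where mixing enters in two other ways. Our estimators run in polynomial time and need no knowledge of the rank, the mixing time or the stationary distribution.
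\end{abstract}

\section{Introduction}

Low-rank models allow the dynamics of a large system to be learned from a short record. In typical applications, such as traffic, text and clickstreams, a few states are very common and most are rare. The system may also stay in one region for a long time. A statistical theory of these models should say what each of these features costs.

Consider a trajectory $X_0,\dots,X_n$ of a chain on $p$ states, with transition matrix $\bP$ of rank $r$, stationary distribution $\pi$, mixing time $\tau_*$ and frequency matrix $\bF=\diag(\pi)\bP$. The main theorem of Zhang and Wang \cite[Theorem 1]{ZW} gives, for a truncated singular value decomposition,
\begin{equation}\label{zw1}
\E\|\hat\bF-\bF\|_1\le C\sqrt{\frac{rp}{n}\,p\pi_{\max}\,\tau_*\log^2n}.
\end{equation}
It bounds the expected average and maximum of the row errors $\|\hat\bP_i-\bP_i\|_1$ by
\begin{equation}\label{zw2}
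C\sqrt{\frac rn\frac{\pi_{\max}}{\pi_{\min}^2}\tau_*\log^2n}
\qquad\text{and}\qquad
C\sqrt{\frac{\tilde r}n\frac{\kappa^3}{p\pi_{\min}^2}\tau_*\log^2n},
\end{equation}
where $\tilde r=\|\bF\|_F^2/\sigma_r^2(\bF)$ and $\kappa=p^2\max_{ij}\bF_{ij}$. Their lower bound $\sqrt{rp/n}$ uses uniform $\pi$ and $\tau_*=1$, and they leave open whether the dependence on $\pi$ and $\tau_*$ is optimal. It is not. We replace all three bounds by sharp ones.

\begin{enumerate}
\item {\it The rate for each stationary distribution.} The minimax risk for $\bF$, over chains whose stationary law is within a factor two of a given one, is of the order of an explicit functional $\Psi$ (Theorems \ref{thF} and \ref{lbF}). In particular,
\begin{equation}\label{simple}
\E\|\hat\bF-\bF\|_1\le C\sqrt{\frac rn}\Big(\sum_i\sqrt{\pi_i}+\sqrt{\tau_*}\Big)\le C'\sqrt{\frac{r(p+\tau_*)}n}.
\end{equation}
\item {\it The cost of mixing and imbalance for the transition matrix.} We prove matching upper and lower bounds for both row losses (Theorems \ref{thP} and \ref{lbP}). For example, average error $\varepsilon$ takes on the order of
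$\pi_{\min}^{-1}\{r/\varepsilon^2+\tau_*\log(1+r/(p\varepsilon))\}$ steps.
\item {\it A structural reason.} In a chain of rank $r$, the expected numbers of excess returns, summed over all states, are at most $4r\tau_*$ (Proposition \ref{prhit}). Thus $\tau_*$ is multiplied by the rank and not by the number of states.
\end{enumerate}

\paragraph{Outline} Section 2 discusses earlier work. Section 3 studies how a low-rank chain visits its states. Sections 4 and 5 treat $\bF$ and $\bP$. All proofs are in the supplement.

\paragraph{Notations} The letters $C,c$ denote positive universal constants, and $a\wedge b=\min\{a,b\}$. For a matrix $\bM$, we write $\bM_i$ for its $i$th row, $\col(\bM)$ for its column space, $\|\bM\|_1=\sum_{ij}|\bM_{ij}|$, and
$\|\bM\|_{\infty\to2}=\max_{\|s\|_\infty\le1}\|\bM s\|_2=\max_{\|a\|_2\le1}\|a^\top\bM\|_1$.
We put $\pi(f)=\sum_i\pi_if(i)$ and $\|f\|_\pi^2=\pi(f^2)$. The sorted entries of $\pi$ are $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. For a vector or matrix $x$, let $\cN(x)=x_+/\|x_+\|_1$, taken to be uniform if $x_+=0$. Since $\|\cN(x)-x_+\|_1=|1-\|x_+\|_1|$, every probability distribution $y$ satisfies
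\begin{equation}\label{norm}
\|\cN(x)-y\|_1\le2\|x-y\|_1 .
\end{equation}

\section{Related Literature}

Several papers follow \cite{ZW}. Zhu, Li, Wang and Zhang \cite{ZLWZ} bound the Kullback--Leibler and Frobenius errors of likelihood methods when the nonzero transition probabilities are of order $1/p$. Stojanovic, Jedra and Proutiere \cite{SJP} prove row-wise and entry-wise bounds that involve incoherence, the condition number, logarithms and a factor $\sqrt{\tau_*}$. Chai and Fan \cite{CF} allow a sparse departure from low rank. None of these works identifies the optimal dependence on $\pi$ or $\tau_*$.

For independent samples from a rank-$r$ matrix, Jain and Orlitsky \cite{JO} reach $\ell_1$ error $\varepsilon$ with $O(rp\varepsilon^{-2}\log^2(r/\varepsilon))$ samples. Chhor, Klopp and Tsybakov \cite{CKT} obtain the rate $\sqrt{rp/n}\log^{3/2}n$ without knowing $r$. They cut the matrix into dyadic blocks according to estimated marginals, and our shells are a variant of that idea. Both results concern the worst marginals. The quantity $\sum_i\sqrt{\pi_i}$ is familiar from the estimation of a single distribution \cite{CKW}.

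For chains of full rank, Wolfer and Kontorovich \cite{WK} showed that mixing has an additive cost under the maximum row loss. Bensimon, Kontorovich and Wolfer \cite{BKW} avoid mixing assumptions under a R\'enyi loss. For dense chains both need order $p^2$ observations.

We borrow several techniques. Grothendieck-type inequalities were applied to sparse random matrices in \cite{GV,LLV,JO}, and our semidefinite relaxation of a projection is of the kind used in \cite{VVYZ}. The row refit in Section 5 is a minimum distance estimate \cite{Yat} of polyhedral type \cite{JN}. It needs a small set of bounded tests that approximates the $\ell_1$ norm on a $k$-dimensional subspace. Eisenbrand, Rothvoss, Russo and Skorupinski \cite{ERRS} obtain distortion $O(\sqrt{k/\log k})$ with polynomially many tests, in the language of zonotopes. We also need the tests to be sub-Gaussian, and we prove both properties using Gaussian mixtures, a tool known from the study of sections of $\ell_1$ balls \cite{ENT}.

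\section{Rank, Hitting Times, and Occupation}

Throughout, the chain is irreducible and aperiodic on $[p]=\{1,\dots,p\}$, $\rank(\bP)\le r\le p$, and $n\ge4$. Reversibility is not assumed. The initial law is arbitrary in upper bounds and stationary in lower bounds. Let $\mathsf d(t)=\max_i\frac12\|(\bP^t)_i-\pi\|_1$ and $\tau_*=\min\{t\ge1:\mathsf d(t)\le1/4\}$. Then $\mathsf d(t)\le2^{-\lfloor t/\tau_*\rfloor}$ \cite[Section 4.5]{LP}.

\begin{Definition}[Rate Functional]
Put $\phi_s(x)=x\wedge\sqrt{sx/n}$. Define $\Psi(\pi,r,\tau)=\Psi_1+\Psi_2$, where
\[
\Psi_1=\sum_{i=1}^p\phi_{i\wedge r}(\pi_{(i)}),\qquad
\Psi_2=\sum_{i\le r}\phi_\tau(\pi_{(i)})+\phi_{r\tau}\Big(\sum_{i>r}\pi_{(i)}\Big).
\]
\end{Definition}

The function $\phi_s(x)$ is nondecreasing, concave and subadditive in each argument, and is $1$-Lipschitz in $x$. Also $\phi_{as}(ax)=a\phi_s(x)$, and $\phi_{as}\le\sqrt a\,\phi_s$ for $a\ge1$.

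The next quantity is needed only for the maximum row loss.

\begin{Definition}[Leverage]
Let $\Lambda_i=\max\{f(i)^2:f\in\col(\bP),\ \|f\|_\pi=1\}$ and $\Lambda=\max_i\Lambda_i$.
\end{Definition}

The numbers $\pi_i\Lambda_i$ form the diagonal of the orthogonal projection onto $\col(\diag(\pi)^{1/2}\bP)$. Hence $\sum_i\pi_i\Lambda_i=\rank(\bP)\le\Lambda\le1/\pi_{\min}$. If the rows of $\bP$ coincide within each block $B$ of a partition, then $\Lambda\le1/\min_B\pi(B)$.

Let $T_i=\min\{t\ge1:X_t=i\}$, $H_i=\max_j\E_jT_i$ and $g_i=\sum_{t\ge1}|(\bP^t)_{ii}-\pi_i|$.

\begin{Proposition}[Few States Are Slow]\label{prhit}
We have $g_i\le2\tau_*$, $\sum_ig_i\le4r\tau_*$, and $H_i\le2\tau_*+8(1+g_i)/\pi_i$.
\end{Proposition}

\begin{Proposition}[Occupation Frequencies]\label{procc}
Let $\tilde\pi$ be the empirical distribution of $X_0,\dots,X_{n-1}$. For any initial law:
\begin{enumerate}
\item $\PP(|\tilde\pi_i-\pi_i|>\eta\pi_i)\le Ce^{-c\eta^2n/H_i}$ for $0<\eta\le1$.
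\item $\E\|\tilde\pi-\pi\|_1\le C\Psi(\pi,r,\tau_*)$.
\item $\PP(|\tilde\pi_i-\pi_i|>\pi_i/2\text{ for some }i)\le Cpe^{-cn\pi_{\min}}+Cre^{-cn/(\tau_*\Lambda)}$.
\end{enumerate}
\end{Proposition}

\section{Minimax Estimation of the Frequency Matrix}

\subsection{A Two-Sided Compression Method}\label{method}

Let $n_0=\lfloor n/4\rfloor$. We use three pieces of the trajectory:
\[
\text{pilot: }X_{2n_0},\dots,X_{3n_0};\quad
\text{forward: }X_{3n_0},\dots,X_{4n_0};\quad
\text{backward: }X_{2n_0},X_{2n_0-1},\dots,X_{n_0}.
\]
Let $N_i,N_i^+,N_i^-$ count the departures from $i$ along these paths. Put $\hat\pi_i=N_i/n_0$ and $m_i=\max\{1,\lfloor N_i/6\rfloor\}$. Let $I=\{i:N_i^+\ge2m_i\}$. For $i\in I$, let $\bY_i$ be $\sqrt{m_i}$ times the empirical distribution of the destinations of the first $m_i$ forward departures from $i$. Define $\bY_i'$ in the same way from the next $m_i$ departures. The backward path gives $I^-$ and $\bY^-$ likewise.

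The basic step chooses a low-rank projection and column weights together.

\begin{algorithm}[H]\caption{Weighted Compression}\label{alg1}
\textbf{Input:} a matrix $\bM$ with at most $q$ rows and $q$ columns, and $q$.
\begin{enumerate}
\item Minimize $\tr\bW$ over symmetric matrices $\bW$ and vectors $w$, subject to
\[
0\preceq\bW\preceq\bI,\qquad\bM^\top(\bI-\bW)\bM\preceq\diag(w),\qquad w_j\ge1,\qquad\textstyle\sum_jw_j\le20q.
\]
\item Let $\Pi$ project onto the eigenvectors of $\bW$ with eigenvalue at least $1/2$.
\end{enumerate}
\textbf{Output:} $\hat\bA=\Pi\bM$ and $w$.
\end{algorithm}

This semidefinite program is feasible, since $\bW=\bI$ is allowed. We analyze an exact minimizer. A feasible point within one of the optimal value changes only the constants.

Our estimator treats each pair of states from the side of the rarer one. When the rarer state is the destination, it reads the trajectory backward.

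\begin{algorithm}[H]\caption{Estimation of the Frequency Matrix}\label{alg2}
\begin{enumerate}
\item Sort the states by decreasing $\hat\pi_i$. For $a\ge0$, let the shell $S_a$ contain the states in positions $2^a,\dots,2^{a+1}-1$.
\item For each shell, run Algorithm \ref{alg1} with $q=2^{a+1}$ on the submatrix of $\bY$ with rows $S_a\cap I$ and columns $S_0\cup\dots\cup S_a$. Set $\hat\bQ_i=\hat\bA_i/\sqrt{m_i}$, padded with zeros. Use $\hat\bQ_i=0$ instead if $i\notin I$ or if this row has $\ell_1$ norm above $2$.
\item Repeat Step 2 with $\bY^-$, $I^-$ and columns $S_0\cup\dots\cup S_{a-1}$, obtaining $\hat\bQ^-$.
\end{enumerate}
\textbf{Output:} $\hat\bF=\cN\big(\diag(\hat\pi)\hat\bQ+(\diag(\hat\pi)\hat\bQ^-)^\top\big)$.
\end{algorithm}

\subsection{Distribution-Dependent Upper Bound}

\begin{Theorem}[Upper Bound for $\bF$]\label{thF}
For every chain of rank at most $r$ and every initial law, Algorithm \ref{alg2} satisfies
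\[
\E\|\hat\bF-\bF\|_1\le C\,\Psi(\pi,r,\tau_*).
\]
\end{Theorem}

The proof does not thin the trajectory. Successive departures from a state are independent, so the compression step pays nothing for mixing. Mixing affects only the visit counts, which Proposition \ref{procc} controls.

\begin{Remark}[Dependence on the mixing time]
By the Cauchy--Schwarz inequality, $\Psi_2\le2\phi_{r\tau_*}(1)$, and \eqref{simple} follows. This improves \eqref{zw1} for all parameter values. The rate $\sqrt{rp/n}$ holds, with no logarithm, for all mixing times up to $p$. If $\pi_{\max}\le1/(2r)$, then $\sum_{i>r}\pi_{(i)}\ge1/2$, and concavity gives $\sum_{i\le r}\phi_r(\pi_{(i)})\le r\phi_r(\frac1{2r})\le\sum_{i>r}\phi_r(\pi_{(i)})$. So $\Psi$ then has the form given in the abstract.
\end{Remark}

\begin{Remark}[Dependence on the stationary distribution]
Suppose $\pi_i\propto i^{-\alpha}$ with $1<\alpha<2$. Splitting the sum at $i=(n/r)^{1/\alpha}$ gives
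$\Psi\le C_\alpha(r/n)^{1-1/\alpha}+2\sqrt{r\tau_*/n}$, however large $p$ is. For the same chain, \eqref{zw1} is informative only when $n$ is at least of order $rp^2\tau_*$.
\end{Remark}

\subsection{Local Minimax Lower Bound}

For a probability vector $\nu$ with positive entries, let $\mathcal F(\nu,r,\tau)$ be the class of chains with $\rank(\bP)\le r$, $\tau_*\le\tau$, and $\nu_i/2\le\pi_i\le2\nu_i$ for all $i$.

\begin{Theorem}[Minimax Rate for $\bF$]\label{lbF}
If $\max_i\nu_i\le1/2$, then for all integers $2\le r\le p$, $\tau\ge1$ and $n\ge4$,
\[
c\,\Psi(\nu,r,\tau)\le\inf_{\hat\bF}\sup_{\mathcal F(\nu,r,\tau)}\E\|\hat\bF-\bF\|_1\le C\,\Psi(\nu,r,\tau).
\]
\end{Theorem}

The infimum includes estimators that know $\nu$, $r$ and $\tau$. Algorithm \ref{alg2} matches them on all these classes at once.

\section{Minimax Estimation of the Transition Matrix}

\subsection{Compression Followed by a Row Refit}

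One compression suffices for the average row loss. For the maximum loss, we refit each row within the estimated row space, using the following random tests.

Let $V\subseteq\R^p$ have dimension $k\ge1$, and let $\theta_j>0$ satisfy $\sum_j\theta_j\le k$. Put
\[
L=k\wedge\log(ep),\qquad\delta=\tfrac14\sqrt{L/k},\qquad U(v)=\sum_{j=1}^p\Big(\sqrt{v_j^2+\theta_j^2}-\theta_j\Big).
\]
Draw $M=\lceil512e^{5L}\rceil$ independent points $v$ with density proportional to $e^{-U}$ on $V$. Each gives a test $\nabla U(v)\in[-1,1]^p$. Next take a $2$-approximate barycentric spanner. This is a family $s_1,\dots,s_k\in[-1,1]^p$ such that every $s\in[-1,1]^p$ agrees, as a functional on $V$, with a combination of the $s_l$ having coefficients in $[-2,2]$. It can be found in polynomial time \cite{AK}. Let $\cS(V,\theta)$ consist of the $M$ random tests and $\delta s_1,\dots,\delta s_k$, and write $\|z\|_\cS=\max_{s\in\cS}|\langle s,z\rangle|$.

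\begin{algorithm}[H]\caption{Estimation of the Transition Matrix}\label{alg3}
\begin{enumerate}
\item Run Algorithm \ref{alg1} with $q=p$ on the rows $I$ of $\bY$. Set $\hat v_i=\hat\bA_i$.
\item If $I=[p]$, let $V$ be spanned by $\one$ and the rows of $\hat\bA$. Put $k=\dim V$ and $\theta_j=kw_j/(20p)$, and draw $\cS=\cS(V,\theta)$. Replace each $\hat v_i$ by a minimizer of $\|\bY_i'-v\|_\cS$ over $v\in V$.
\end{enumerate}
\textbf{Output:} $\hat\bP_i=\cN(\hat v_i)$ for $i\in I$, and the uniform row for $i\notin I$.
\end{algorithm}

Each refit is a linear program with $O(p^5)$ constraints. The density is log-concave, with $\|v\|_1-k\le U(v)\le\|v\|_1$, so it can be sampled in polynomial time to total variation accuracy $1/(nM)$ \cite{LV}. This adds at most $2/n$ to the risks, which the bounds below absorb.

\subsection{Upper Bounds}

\begin{Theorem}[Upper Bounds for $\bP$]\label{thP}
Let $\bar\pi=p/\sum_i\pi_i^{-1}\ge\pi_{\min}$. For every chain of rank at most $r$ and every initial law, Algorithm \ref{alg3} satisfies
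\begin{align}
\E\frac1p\sum_i\|\hat\bP_i-\bP_i\|_1&\le C\sqrt{\frac r{n\bar\pi}}+\frac{Cr\tau_*}{np\pi_{\min}}e^{-cn\pi_{\min}/\tau_*},\label{avg}\\
\E\max_i\|\hat\bP_i-\bP_i\|_1&\le C\sqrt{\frac{p\Lambda}n}+C\sqrt{\frac{r+\log p}{n\pi_{\min}}}+Cre^{-cn/(\tau_*\Lambda)}.\label{max}
\end{align}
\end{Theorem}

\begin{Remark}[Comparison with \eqref{zw2}]
Let $r=\rank(\bP)$, and write $f=\bP x$ with $x$ in the row space of $\bF$. Then
$\pi_i^2f(i)^2\le\|\bF_i\|_2^2\|\bF x\|_2^2/\sigma_r^2(\bF)\le\kappa\pi_i\tilde r\pi_{\max}\|f\|_\pi^2$,
because $\|\bF\|_F\ge1/p$. Hence $p\Lambda\le\kappa^2\tilde r/\pi_{\min}$. After truncation at $2$, both of our bounds are therefore at most a constant times those in \eqref{zw2}. The ratio $\tilde r/\Lambda$ can be arbitrarily large, for instance in an aggregable chain whose blocks have similar rows.
\end{Remark}

\subsection{Minimax Lower Bounds}

Let $\mathcal P$ be the class of chains with $\rank(\bP)\le r$, $\tau_*\le\tau$ and $\pi_{\min}\ge\rho$. Let $\mathcal P_\lambda$ be its subclass with $\Lambda\le\lambda$.

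\begin{Theorem}[Lower Bounds for $\bP$]\label{lbP}
Let $p\ge17$, $2\le r\le p$ and $\tau\ge1$ be integers, and let $0<\rho\le1/(4p)$ and $4r\le\lambda\le1/\rho$. Then
\begin{align*}
\inf_{\hat\bP}\sup_{\mathcal P}\E\frac1p\sum_i\|\hat\bP_i-\bP_i\|_1&\ge c\Big[1\wedge\Big(\sqrt{\frac r{n\rho}}+\frac{r\tau}{np\rho}e^{-16n\rho/\tau}\Big)\Big],\\
\inf_{\hat\bP}\sup_{\mathcal P_\lambda}\E\max_i\|\hat\bP_i-\bP_i\|_1&\ge c\Big[1\wedge\Big(\sqrt{\frac{p\lambda}n}+\sqrt{\frac{r+\log p}{n\rho}}+re^{-16n/(\tau\lambda)}\Big)\Big].
\end{align*}
\end{Theorem}

Thus, for $\varepsilon$ below a universal constant, the trajectory lengths that are necessary and sufficient for risk $\varepsilon$ are, up to universal factors,
\[
\frac r{\rho\varepsilon^2}+\frac\tau\rho\log\Big(1+\frac r{p\varepsilon}\Big)\quad\text{(average)},\qquad
\frac{p\lambda}{\varepsilon^2}+\frac{r+\log p}{\rho\varepsilon^2}+\tau\lambda\log\frac r\varepsilon\quad\text{(maximum)}.
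\]

\section{Summary}

We have found how the stationary distribution and the mixing time affect the three risks studied in \cite{ZW}. For $\bF$ the answer is sharp near each stationary distribution. For $\bP$ it is sharp over classes described by $\pi_{\min}$ and $\Lambda$, and a rate for each distribution remains open. Our estimators cost more to compute than a truncated singular value decomposition, and we do not claim that the latter attains these rates.

\newpage\appendix
\begin{center}{\Large Supplement: Proofs}\end{center}

Sections B and C use two lemmas that are proved in Section D.

\section{Proofs for Section 3}

\subsection{Proof of Proposition \ref{prhit}}

We have $g_i\le\sum_t\mathsf d(t)\le2\tau_*$. For $t\ge1$, the matrix $\bP^t-\one\pi^\top=\bP^t(\bI-\one\pi^\top)$ has rank at most $r$, and its rows have $\ell_1$ norm at most $2\mathsf d(t)$. Change the signs of rows to make its diagonal nonnegative. The new matrix has at most $r$ nonzero eigenvalues, each of modulus at most $2\mathsf d(t)$. Taking its trace gives $\sum_i|(\bP^t)_{ii}-\pi_i|\le2r\mathsf d(t)$. Summing over $t$ gives the second claim.

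Under the stationary law, the mean of $\min\{t\ge0:X_t=i\}$ is $\pi_i^{-1}\sum_{t\ge0}((\bP^t)_{ii}-\pi_i)$ \cite[Lemma 2.11]{AF}. This is at most $h=(1+g_i)/\pi_i$. From any start, the law of $X_{\tau_*}$ is within $1/4$ of $\pi$. Markov's inequality therefore gives $\PP_j(T_i>\tau_*+\lfloor4h\rfloor)\le1/2$ for all $j$. Iterating yields $H_i\le2(\tau_*+4h)$. \qed

\subsection{Proof of Proposition \ref{procc}}

\emph{Part 1.} Write $T=T_i$ and $H=H_i\ge1/\pi_i$. For integers $l\ge1$ we have $T^l\le l\sum_{t=0}^{T-1}(T-t)^{l-1}$. The Markov property and induction give $\E_jT^l\le l!H^{l-1}\E_jT$. So the time $R\ge0$ of the first visit to $i$ satisfies $\E e^{R/(2H)}\le2$. The return times are i.i.d., with mean $1/\pi_i$ and $l$th moment at most $l!H^{l-1}/\pi_i$. By Bernstein's inequality, the sum $\Sigma_m$ of $m\le2n\pi_i$ of them satisfies
\[
\PP(|\Sigma_m-m/\pi_i|\ge\eta n/2)\le2e^{-\eta^2n/(36H)}.
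\]
We may assume $\eta^2n\ge2H$. The $(m+1)$th visit occurs at time $R+\Sigma_m$. If $\tilde\pi_i<(1-\eta)\pi_i$, take $m=\lfloor(1-\eta)n\pi_i\rfloor$. Then $R+\Sigma_m\ge n\ge m/\pi_i+\eta n$. If $\tilde\pi_i>(1+\eta)\pi_i$, take $m=\lfloor(1+\eta)n\pi_i\rfloor$. Then $\Sigma_m<n\le m/\pi_i-\eta n/2$. Both events have the stated probability.

\emph{Part 2.} Integrating Part 1 over $\eta$ and using Proposition \ref{prhit},
\[
\E\|\tilde\pi-\pi\|_1=2\sum_i\E(\pi_i-\tilde\pi_i)_+\le C\sum_i\phi_{\pi_iH_i}(\pi_i)
\le C\Big(\phi_{\tau_*}(1)+\sum_i\phi_1(\pi_i)+\sum_i\phi_{g_i}(\pi_i)\Big).
\]
Subadditivity gives $\phi_{\tau_*}(1)\le\Psi_2$, and the second term is at most $\Psi_1$. In the last sum, use $g_i\le2\tau_*$ for the $r$ heaviest states. By Cauchy--Schwarz, the other states contribute at most $\phi_{4r\tau_*}(\sum_{i>r}\pi_{(i)})$.

\emph{Part 3.} We may assume $n\ge\tau_*\Lambda$ and $n\pi_{\min}\ge8$. Let $h_i(j)=\bP_{ji}/\pi_i$. This function is nonnegative, lies in $\col(\bP)$, and has $\pi(h_i)=1$. Hence $\|h_i\|_\pi^2\le\|h_i\|_\infty\le\sqrt\Lambda\|h_i\|_\pi$, and
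\[
0\le h_i(j)\le b_j:=\sqrt{\Lambda_j\Lambda}\le\Lambda,\qquad\sum_j\pi_jb_j^2\le r\Lambda.
\]
Let $K_j\in\col(\bP)$ satisfy $f(j)=\pi(fK_j)$ for all $f\in\col(\bP)$. Then $\|K_j\|_\pi^2=\Lambda_j\le b_j$ and $\|K_j\|_\infty\le b_j$. Since $K_j(l)=K_l(j)$, we also have $h_i=\sum_j\pi_jh_i(j)K_j$. Put $z_j=|\tilde\pi(K_j)-\pi(K_j)|$. It follows that
\[
Z:=\max_i|\tilde\pi(h_i)-1|\le\tfrac1{16}+\sum_j\pi_jb_j(z_j-\tfrac1{16})_+ .
\]
For a stationary chain and $n\ge\tau_*$, Paulin's Bernstein inequality \cite[Theorem 3.4 and Proposition 3.4]{Pau} gives
\[
\PP(|\tilde\pi(f)-\pi(f)|\ge y)\le2\exp\Big(-\frac{cny^2}{\tau_*(\|f\|_\pi^2+y\|f\|_\infty)}\Big).
\]
Integrating over $y\ge1/16$ gives $\E(z_j-\frac1{16})_+\le C(\tau_*b_j/n)e^{-cn/(\tau_*\Lambda)}$. By Markov's inequality, $\PP(Z>1/8)\le Cre^{-cn/(\tau_*\Lambda)}$ under stationarity.

For a general start, shift the time window by $t_0=\lfloor n/(8\Lambda)\rfloor$. This changes $Z$ by at most $1/8$. The shifted path is within $\mathsf d(t_0)\le Ce^{-cn/(\tau_*\Lambda)}$ of stationarity. Thus $\PP(Z>1/4)\le Cre^{-cn/(\tau_*\Lambda)}$.

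Finally, consider the martingale sum $\sum_{t<n}(1\{X_{t+1}=i\}-\pi_ih_i(X_t))$. Its increments are bounded by one. On $\{Z\le1/4\}$ its predictable variation is at most $5n\pi_i/4$. By Freedman's inequality, the probability that $Z\le1/4$ and the sum exceeds $n\pi_i/8$ in modulus is at most $2e^{-cn\pi_i}$. Outside these events, $|\tilde\pi_i-\pi_i|\le1/n+\pi_i/8+\pi_i/4\le\pi_i/2$ for all $i$. \qed

\section{Proofs for Section 4}

\subsection{Independent Departures and Typical States}\label{setup}

Condition on the pilot. As in \cite{Bil}, generate the forward path from independent infinite lists, one for each state. List $i$ contains i.i.d.\ draws from $\bP_i$, and each departure from $i$ uses its next entry. The lists define $\bY_i$ and $\bY_i'$ for \emph{all} $i$, in agreement with the observed rows for $i\in I$. Write
\[
\bY=\bA+\bE,\qquad\bY'=\bA+\bE',\qquad\bA=\diag(\sqrt{m_i})\,\bP.
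\]
The rows of $\bE$ and $\bE'$ are independent and centered. Hoeffding's lemma gives
\begin{equation}\label{subg}
\E e^{u\langle\bE_i,s\rangle}\le e^{u^2/2}\qquad(u\in\R,\ \|s\|_\infty\le1),
\end{equation}
and the same holds for $\bE'$. Also $\E\|\bE_i\|_2^2\le1$. The set $I$ depends on the lists, but Lemma \ref{lemcomp} holds for all row subsets simultaneously.

Call $i$ \emph{typical} if $n_0\pi_i\ge4$ and $N_i,N_i^+,N_i^-$ all lie in $[n_0\pi_i/2,3n_0\pi_i/2]$. We always have $N_i/12\le m_i\le\max\{1,N_i/6\}$. So a typical state lies in $I\cap I^-$ and has $m_i\ge n_0\pi_i/24$. Each of the three counts covers $n_0\ge n/8$ consecutive times of the original chain. Proposition \ref{procc} therefore applies to each, with changed constants.

\subsection{Proof of Theorem \ref{thF}}

The estimator uses only $X_{n_0},\dots,X_{4n_0}$, and its loss is at most $2$. At a cost of $2\mathsf d(n_0)\le C\phi_{\tau_*}(1)\le C\Psi$, we may assume stationarity. Given the pilot, the backward path is then a Markov chain with transition matrix $\bP^-=\diag(\pi)^{-1}\bF^\top$. This matrix has rank at most $r$, so Section \ref{setup} applies to the backward path too.

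Obtain $\bQ$ from $\bP$, and $\bQ^-$ from $\bP^-$, by keeping in each row only the columns specified in Steps 2 and 3, respectively. Then
$\bF=\diag(\pi)\bQ+(\diag(\pi)\bQ^-)^\top$.
By \eqref{norm}, it suffices to bound the error of each summand. The two arguments are identical. For the first,
\begin{equation}\label{dec}
\|\diag(\hat\pi)\hat\bQ-\diag(\pi)\bQ\|_1\le\|\hat\pi-\pi\|_1+\sum_{i\notin I}\pi_i+\sum_a\sum_{i\in S_a\cap I}\hat\pi_i\|\hat\bQ_i-\bQ_i\|_1 .
\end{equation}
The first term has mean at most $C\Psi$ by Proposition \ref{procc}. In the second term, all states are atypical. Those with $n_0\pi_i<4$ satisfy $\pi_i\le6\phi_1(\pi_i)$. The others have total mass at most twice the sum of the $\ell_1$ errors of the three empirical distributions. So this term also has mean at most $C\Psi$.

Fix a nonempty shell, and let $D_i$ be the $\ell_1$ error of row $i$ in its compression. Since $\|\bQ_i\|_1\le1$, discarding a row of norm above $2$ does not increase its error. Thus $\|\hat\bQ_i-\bQ_i\|_1\le3\wedge(D_i/\sqrt{m_i})$. Using $m_i\ge n_0\hat\pi_i/12$, the shell contributes at most
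\[
3\hat\pi(S_a)\wedge\Big(\frac{12\hat\pi(S_a)}{n_0}\sum_{i\in S_a\cap I}D_i^2\Big)^{1/2}.
\]
The signal submatrix has rank at most $r\wedge2^a$. By Lemma \ref{lemcomp}, the conditional mean of $\sum D_i^2$ given the pilot is at most $C(r\wedge2^a)2^a$. Moreover, $\hat\pi(S_a)\le2^a\hat\pi_{(2^a)}$. Hence the conditional mean of the contribution is at most
\[
C2^a\phi_{r\wedge2^a}(\hat\pi_{(2^a)})\le C'\sum_{2^{a-1}<i\le2^a}\phi_{i\wedge r}(\hat\pi_{(i)}).
\]
Sorting is a contraction in $\ell_1$, and $\phi_s$ is $1$-Lipschitz. The sum over shells is therefore at most $C(\Psi_1+\|\hat\pi-\pi\|_1)$. Taking expectations in \eqref{dec} completes the proof. \qed

\subsection{Proof of Theorem \ref{lbF}}

The upper bound follows from Theorem \ref{thF}, since $\Psi(\pi,r,\tau_*)\le2\Psi(\nu,r,\tau)$ on the class. For the lower bound, assume $\nu_1\ge\nu_2\ge\cdots$. We use three facts.

\emph{Assouad's lemma.} Index models by sign vectors $\omega$, and assign disjoint sets of matrix entries to the coordinates of $\omega$. Suppose that flipping $\omega_a$ always changes the target on set $a$ by at least $\alpha_a$ in $\ell_1$, and that the two path laws have Kullback--Leibler divergence at most $1/2$. Then the minimax $\ell_1$ risk is at least $\frac14\sum_a\alpha_a$.

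\emph{Divergence.} For two chains with the same stationary law, the chain rule shows that the divergence of the path laws is
\begin{equation}\label{kl}
n\,\mathrm{KL}(\bF\,\|\,\bF')\le n\sum_{ij}(\bF_{ij}-\bF'_{ij})^2/\bF'_{ij}.
\end{equation}

\emph{Block chains.} Given a partition, let $B(i)$ be the block containing $i$, and set
\begin{equation}\label{block}
\bP_{ij}=(1-\gamma)\frac{\pi_j1\{j\in B(i)\}}{\pi(B(i))}+\gamma\pi_j,\qquad\gamma=1\wedge(2/\tau).
\end{equation}
This chain has stationary law $\pi$, and its rank is at most the number of blocks. Also $\mathsf d(\tau)\le(1-\gamma)^\tau<1/4$.

\medskip
\emph{Step 1: the mixing term.} For $2\le d\le p$, partition the states into residue classes modulo $d$. Their $\nu$-masses satisfy
\begin{equation}\label{res}
\beta_1\ge\dots\ge\beta_d\ge\frac1d\sum_{i>d}\nu_i,\qquad\beta_b\ge\nu_b,\qquad\beta_1\le\nu_1+\beta_d.
\end{equation}
In particular $\beta_1\le3/4$. For $a\le d/2$, let $\epsilon_a=\phi_\tau(\beta_{2a})/10$. Rescale $\nu$ within blocks $2a-1$ and $2a$ so that their masses become $\beta_{2a-1}+\omega_a\epsilon_a$ and $\beta_{2a}-\omega_a\epsilon_a$. Use the result as $\pi$ in \eqref{block}.

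Flipping $\omega_a$ changes the rows of $\bF$ in these two blocks by at least $4\epsilon_a$. The path can be generated from independent block labels, drawn at time zero and at Bernoulli$(\gamma)$ refresh times, together with randomness that does not depend on $\omega$. Bounding the divergence of one label by its $\chi^2$ divergence, the path divergence is at most $(1+n\gamma)16\epsilon_a^2/\beta_{2a}\le0.48$. The risk is thus at least
\[
\sum_a\epsilon_a\ge\frac1{20}\sum_{b\ge2}\phi_\tau(\beta_b)\ge\frac1{80}\sum_{b\ge1}\phi_\tau(\beta_b).
\]
The last step uses $\phi_\tau(\beta_1)\le3\phi_\tau(1-\beta_1)$ and subadditivity.

With $d=r$, \eqref{res} gives the lower bound $\Psi_2/160$. With $d=p$ and $\tau$ replaced by $1$, the chains have rank one, and we get $\frac1{80}\sum_i\phi_1(\nu_i)$. This accounts for the terms $i\le4$ of $\Psi_1$, and for all of $\Psi_1$ if $r\le4$. Assume from now on that $r\ge5$.

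\emph{Step 2: a family with fixed marginals.} Let $\bG\ge0$ have row and column sums bounded entrywise by $\nu$. A \emph{cell of size $g$} consists of states $i\ne i'$ and probability vectors $u,u'$ with disjoint supports, such that $\bG\ge g(e_i+e_{i'})(u+u')^\top$ entrywise. Take cells whose supports, as sets of entries, are disjoint. Form $\bG_\omega$ by adding $\pm\frac14\phi_1(g)(e_i-e_{i'})(u-u')^\top$ on each cell, with signs $\omega$. Put
\[
\bF_\omega=\tfrac18\bG_\omega+xy^\top/\|x\|_1,\qquad x=\nu-\tfrac18\bG\one,\quad y=\nu-\tfrac18\bG^\top\one.
\]
Both marginals of $\bF_\omega$ equal $\nu$. Since $\bF_\omega\ge\frac{49}{64}\nu\nu^\top$, the chain has $\tau_*=1$. A flip changes $\bF_\omega$ by $\phi_1(g)/4$ in $\ell_1$. By \eqref{kl}, its divergence is at most $n\phi_1(g)^2/(4g)\le1/4$. So if $\rank(\bG_\omega)\le r-1$ for all $\omega$, the risk is at least $\frac1{16}\sum_{\rm cells}\phi_1(g)$.

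\emph{Step 3: the terms $i>r$.} Let $d\in\{r-2,r-1\}$ be even. Let $u_1,\dots,u_d$ be the conditional laws of $\nu$ on the residue classes modulo $d$. Set $\bG_i=(\nu_i/d)\sum_bu_b$ for $i>d$, and $\bG_i=0$ otherwise. The column sums are bounded by $\nu$ because of \eqref{res}.

For $d<2a\le p$ and $b\le d/2$, the states $2a-1,2a$ and the vectors $u_{2b-1},u_{2b}$ form a cell of size $\nu_{2a}/d$. All rows of $\bG_\omega$ lie in the span of the $u_b$, so its rank is at most $r-1$. Finally,
\[
\sum_{\rm cells}\phi_1(g)=\frac12\sum_{d<2a\le p}\phi_d(\nu_{2a})\ge\frac14\sum_{i\ge d+2}\phi_d(\nu_i)\ge c\sum_{i>r}\phi_r(\nu_i).
\]

\emph{Step 4: the terms $4<i\le r$.} For each $a\ge2$ with $2^a<r$, set $\bG_{ij}=\nu_{2^a}/2^{a-1}$ for $2^{a-1}<i,j\le2^a$. Let all other entries vanish. Cut each such square into $4^{a-2}$ cells of two rows and two columns. Fewer than $r$ rows of $\bG_\omega$ are nonzero. Square $a$ contributes
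\[
2^{a-3}\phi_{2^{a-1}}(\nu_{2^a})\ge\frac1{16}\sum_{2^a<i\le2^{a+1}\wedge r}\phi_i(\nu_i)
\]
to $\sum_{\rm cells}\phi_1(g)$. These ranges cover $4<i\le r$.

The minimax risk is at least the average of the four lower bounds obtained, and hence at least $c\Psi$. \qed

\section{Proofs for Section 5}

\subsection{Proof of Theorem \ref{thP}}

\emph{Step 1: the refit.} Condition on the pilot. Consider an ideal run of Steps 1 and 2 of Algorithm \ref{alg3} on the full matrices $\bY,\bY'$ of Section \ref{setup}. It coincides with the actual run when $I=[p]$. We do not condition on that event. Let $D_i=\|\hat v_i-\bA_i\|_1$ in the ideal run. Let $\Pi_A$ project onto $\col(\bA)$, and put $\ell_i=(\Pi_A)_{ii}$ and $L_p=\log(ep)$. We claim that
\begin{equation}\label{refit}
\E D_i^2\le C(r+p\ell_i),\qquad\E\max_i\frac{D_i^2}{r+p\ell_i+L_p}\le C.
\end{equation}

Fix $i$ and let $a=\Pi_Ae_i$. This vector is deterministic, with $\|a\|_2^2=\ell_i\le1$ and $a^\top\bA=\bA_i$. Put $v^*=a^\top\hat\bA\in V$. Then
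\[
\bA_i-v^*=a^\top(\bY-\hat\bA)-a^\top\bE.
\]
Let $R$ be the $\ell_1$ distance from $a^\top\bE$ to the centered Euclidean ball of radius $\sqrt{2\ell_i}$, attained at $y$. Since $\E\|a^\top\bE\|_2^2\le\ell_i$, we have $\PP(R=0)\ge1/2$. Changing one draw in list $l$ changes $R$ by at most $2|a_l|/\sqrt{m_l}$. The squares of these bounds sum to at most $4$. McDiarmid's inequality gives first $\E R\le\sqrt{2\log2}$, and then $\PP(R^2>4(1+x))\le e^{-x}$.

Set $z=a^\top(\bY-\hat\bA)-y$, so that $\|\bA_i-v^*-z\|_1=R$. By Lemma \ref{lemcomp}, the matrix $(\bY-\hat\bA)\diag(w)^{-1/2}$ has operator norm at most $\sqrt2$. As $w_j\ge1$, it follows that $\sum_jz_j^2/w_j\le8\ell_i$. Therefore
\[
\|z\|_1^2\le k\sum_jz_j^2/\theta_j\le160p\ell_i.
\]
Let $\Delta$ be as in Lemma \ref{lemtest}. The definition of $\hat v_i$ gives $\|\hat v_i-v^*\|_1\le2\Delta\|\bY_i'-v^*\|_\cS$. Hence
\[
D_i\le(1+2\delta\Delta)B_i,\qquad B_i=\|z\|_1+\delta^{-1}\big(\|\bE_i'\|_\cS+\|z\|_\cS+R\big).
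\]
The matrix $\bE'$ is independent of $(\bY,\cS)$, and $|\cS|\le e^{12L}$. By \eqref{subg}, $\|\bE_i'\|_\cS^2\le2(12L+x)$ with probability at least $1-2e^{-x}$. Apply Lemma \ref{lemtest}(1) to $z$ given $\bY$, and note that $\delta^{-2}=16k/L\le16(1+k/L_p)$. With probability at least $1-5e^{-x}$, we obtain
\[
B_i^2\le C\{(k+p\ell_i)(1+x/L_p)+x\}.
\]
Let $\xi_i$ be the least $x\ge0$ for which this inequality holds. Then $\E\xi_i^2\le C$ and $\E\max_i\xi_i^2\le CL_p^2$. Lemma \ref{lemcomp} gives $k\le3r(1+\xi)$. Consequently,
\[
D_i^2\le C\Theta\{(r+p\ell_i)(1+\xi_i/L_p)+\xi_i\},\qquad\Theta=(1+\delta\Delta)^2(1+\xi).
\]
Lemma \ref{lemtest}(2), applied given $\bY$, shows that $\E\Theta^2\le C$. Cauchy--Schwarz now proves \eqref{refit}.

\emph{Step 2: the average loss.} From now on $D_i$ refers to the actual run. Use Lemma \ref{lemcomp} when $I\ne[p]$, and \eqref{refit} with $\sum_i\ell_i\le r$ when $I=[p]$. This gives $\E\sum_{i\in I}D_i^2\le Crp$.

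By \eqref{norm}, a typical row has error at most $2D_i/\sqrt{m_i}\le CD_i/\sqrt{n\pi_i}$. By Cauchy--Schwarz, typical rows contribute at most $C\sqrt{r/(n\bar\pi)}$ to the average risk. Propositions \ref{prhit} and \ref{procc} give $1/\pi_i\le H_i\le C\tau_*/\pi_{\min}$ and
\[
\PP(i\text{ is atypical})\le Ce^{-cn/H_i}\le\frac{C'H_i}ne^{-c'n\pi_{\min}/\tau_*},\qquad
\frac1p\sum_iH_i\le\frac C{\bar\pi}+\frac{Cr\tau_*}{p\pi_{\min}}.
\]
Every row has error at most $2$. We may assume $n\bar\pi\ge1$, so that $1/(n\bar\pi)\le\sqrt{r/(n\bar\pi)}$. This proves \eqref{avg}.

\emph{Step 3: the maximum loss.} Suppose all states are typical. Then $I=[p]$, and
\[
\frac{\ell_i}{m_i}=\max_{0\ne f\in\col(\bP)}\frac{f(i)^2}{\sum_jm_jf(j)^2}\le\frac{24\Lambda}{n_0}.
\]
By \eqref{refit}, this event contributes at most the first two terms of \eqref{max}. Proposition \ref{procc}(3) bounds the probability of its complement. Finally, $1\wedge pe^{-cn\pi_{\min}}\le C\sqrt{L_p/(n\pi_{\min})}$. \qed

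\subsection{Proof of Theorem \ref{lbP}}

It suffices to obtain each term separately, truncated at one.

\emph{Step 1: the term $\sqrt{r/(n\rho)}$.} Let $m$ be the largest power of two with $4m<p$. Then $m\ge\max\{4,p/8\}$. Let $d$ be the largest power of two not exceeding $(r-1)\wedge m$, so that $d\ge r/8$. Take $m$ light pairs of states, each state of mass $\rho$, and $m$ heavy pairs, each state of mass $1/(4m)$. Spread the remaining mass evenly over the other states. Give the two states in each pair opposite signs $\sigma_i$, and set $\sigma_i=0$ elsewhere.

We use chains of the form
\[
\bP_{ij}=\pi_j(1+\eta\bK_{ij}),\qquad|\bK_{ij}|\le1,\quad\bK\pi=\bK^\top\pi=0,\quad0<\eta\le1/4.
\]
They have stationary law $\pi$ and $\tau_*=1$. By \eqref{kl}, their path divergences are at most $2n\eta^2\sum_{ij}\pi_i\pi_j(\bK_{ij}-\bK'_{ij})^2$.

Split the heavy pairs into $d$ equal groups, and let $b(j)$ be the group of $j$. Set $\bK_{ij}=\sigma_i\sigma_j\Phi_{i,b(j)}$ for heavy $j$, and zero otherwise. For $i$ in light pair $a$, the vector $\Phi_i$ is row $a$ of $\omega\in\{\pm1\}^{m\times d}$. For heavy $i$, it is row $b(i)$ of a fixed Hadamard matrix of order $d$. For other $i$ it is zero.

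Then $\rank(\bP)\le d+1\le r$. Each element of $\col(\bP)$ is a constant plus a $\pi$-centered function $f(i)=\sigma_i\langle\Phi_i,x\rangle$. Here $\|f\|_\infty^2\le d\|x\|_2^2$, and the heavy states give $\|f\|_\pi^2\ge\|x\|_2^2/2$. So $\Lambda\le1+2d\le\lambda$.

A flip changes $\bP$ by $2\eta/d$ and has divergence at most $8n\eta^2\rho/d$. Take $\eta^2=\frac1{16}(1\wedge\frac d{n\rho})$. By Assouad's lemma, the average risk is at least $m\eta/(2p)\ge\eta/16$. The same bound holds for the maximum risk.

\emph{Step 2: the term $\sqrt{\log p/(n\rho)}$.} Use this construction with $d=1$ and $\omega\in\{e_1,\dots,e_m\}$. The $m$ chains are $\eta/2$ apart in the maximum row norm, and their divergences are at most $4n\eta^2\rho$. Take $\eta^2=\frac1{16}(1\wedge\frac{\log m}{n\rho})$. Fano's inequality gives testing error at least $1/4$, and hence risk at least $\eta/16$.

\emph{Step 3: the term $\sqrt{p\lambda/n}$.} Keep the heavy pairs, but use a single light pair whose states have mass $1/\lambda$. The remaining states still have mass at least $1/(4p)$. Set $\bK_{ij}=\sigma_i\sigma_j\omega_a$ for light $i$ and $j$ in heavy pair $a$, and zero otherwise. Then $\rank(\bP)\le2$ and $\Lambda\le1+\lambda/2\le\lambda$. A flip changes each light row by $\eta/m$ and has divergence at most $8n\eta^2/(\lambda m)$. Take $\eta^2=\frac1{16}(1\wedge\frac{\lambda m}n)$. Assouad's lemma for one light row gives risk at least $\eta/4$.

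\emph{Step 4: the mixing terms.} If $\tau\le3$, these are at most $r/(n\rho)$ and $p\lambda/n$, so the previous steps cover them. Let $\tau\ge4$ and $d=\lfloor(r/2)\wedge(p/4)\rfloor\ge r/8$. Use \eqref{block} with $d$ small blocks of $2s$ states. In small block $a$, the states of one half have mass $\rho'$ and those of the other half have mass $3\rho'$. A uniform random sign $\omega_a$ selects the lighter half, independently over $a$. The other states form one block and share the remaining mass evenly. Both choices of $(s,\rho')$ below give the small blocks total mass at most $1/2$.

Put $b=4s\rho'$. A given small block is never visited with probability
\[
u=(1-b)(1-\gamma b)^n\ge\tfrac12e^{-16sn\rho'/\tau}.
\]
If block $a$ is unvisited, the likelihood does not depend on $\omega_a$. The two possible values of any row in that block, restricted to the block's columns, are at least $1-\gamma\ge1/2$ apart. Each such row therefore has posterior risk at least $1/4$.

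For the average loss, take $\rho'=\rho$ and $s=\max\{1,\lfloor\frac\tau{n\rho}\wedge\frac p{4d}\rfloor\}$. The Bayes risk is at least
\[
\frac{sdu}{2p}\ge c\Big(1\wedge\frac{r\tau}{np\rho}\Big)e^{-16n\rho/\tau}.
\]
This is the required bound, since $r\tau/(np\rho)\ge1$ implies $n\rho/\tau\le1$.

For the maximum loss, take $s=1$ and $\rho'=1/\lambda$. Then $\Lambda\le\max\{\lambda/4,2\}\le\lambda$. Two given small blocks are both unvisited with probability $(1-2b)(1-2\gamma b)^n\le u^2$. By the second moment method, some small block is unvisited with probability at least $du/(1+du)$. The Bayes risk is thus at least $c(1\wedge re^{-16n/(\tau\lambda)})$. \qed

\section{Technical Lemmas}

The first lemma analyzes the compression step.

\begin{Lemma}[Compression]\label{lemcomp}
Let $\bY=\bA+\bE$ have at most $q$ rows and $q$ columns, with $\rank(\bA)\le r$. Suppose the rows of $\bE$ are independent and satisfy \eqref{subg}. There is a function $\xi\ge0$ of $\bE$, with $\PP(\xi>x)\le e^{-x}$, such that the following holds for every set $I$ of rows. The output of Algorithm \ref{alg1} on $\bY_I$ satisfies
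\begin{gather*}
\rank(\hat\bA)\le2r+2\xi,\qquad(\bY_I-\hat\bA)^\top(\bY_I-\hat\bA)\preceq2\diag(w),\\
\sum_{i\in I}\|\hat\bA_i-\bA_i\|_1^2\le(3r+2\xi)(90q+8\xi).
\end{gather*}
\end{Lemma}

\begin{proof}
By \eqref{subg}, $\E\exp(\langle\bE_i,s\rangle^2/4)\le\sqrt2$ for every sign vector $s$. Multiplying over rows and summing over $s$ gives $\E\exp(\|\bE\|_{\infty\to2}^2/4)\le2^{3q/2}\le e^{5q/4}$. So $\xi=(\|\bE\|_{\infty\to2}^2-5q)_+/4$ has the stated tail.

The positive semidefinite Grothendieck inequality \cite{Nes}, in dual form, provides $w^0\ge0$ with $\bE^\top\bE\preceq\diag(w^0)$ and $\sum_jw_j^0\le2\|\bE\|_{\infty\to2}^2$. Suppose $\xi\le q$, so that this sum is at most $18q$. Let $\bW^0$ project onto $\col(\bA_I)$. Then
\[
\bY_I^\top(\bI-\bW^0)\bY_I=\bE_I^\top(\bI-\bW^0)\bE_I\preceq\bE^\top\bE.
\]
Thus $(\bW^0,w^0+\one)$ is feasible, and the minimizer has $\tr\bW\le r$. If $\xi>q$, then $\tr\bW\le q<\xi$. In both cases $\rank(\Pi)\le2\tr\bW\le2r+2\xi$.

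The second assertion follows from $\bI-\Pi\preceq2(\bI-\bW)$. It implies $\|\bY_I-\hat\bA\|_{\infty\to2}^2\le40q$. Hence $\bM=\hat\bA-\bA_I$ satisfies $\|\bM\|_{\infty\to2}^2\le90q+8\xi$. Let $\Pi_M$ project onto $\col(\bM)$. Since $\bM_i=(\Pi_Me_i)^\top\bM$,
\[
\sum_i\|\bM_i\|_1^2\le\sum_i\|\Pi_Me_i\|_2^2\,\|\bM\|_{\infty\to2}^2=\rank(\bM)\|\bM\|_{\infty\to2}^2.\qedhere
\]
\end{proof}

The second lemma shows that the random tests respond weakly to a fixed perturbation, yet detect every vector in $V$.

\begin{Lemma}[Random Tests]\label{lemtest}
The set $\cS=\cS(V,\theta)$ has at most $e^{12L}$ elements and the following properties.
\begin{enumerate}
\item Fix $z\in\R^p$ and $x\ge0$, and let $\sigma^2=k\sum_jz_j^2/\theta_j$. With probability at least $1-2e^{-x}$, we have $\|z\|_\cS\le C\delta\sigma\sqrt{1+x/\log(ep)}$.
\item The distortion $\Delta=\sup_{0\ne u\in V}\|u\|_1/\|u\|_\cS$ satisfies $\E(\delta\Delta)^4\le C$.
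\end{enumerate}
\end{Lemma}

\begin{proof}
Since $L\ge1$ and $k\le e^L$, we have $M+k\le514e^{5L}\le e^{12L}$.

\emph{A Gaussian mixture.} Let $\mu_j$ be the inverse Gaussian law of the time at which Brownian motion with drift $\theta_j$ reaches level one. Its Laplace transform is
\[
\int e^{-\zeta y/2}\,\mu_j(d\zeta)=\exp\Big(\theta_j-\sqrt{\theta_j^2+y}\Big),\qquad y\ge-\theta_j^2.
\]
Give $(v,\zeta)$ the law proportional to $\exp(-\frac12\sum_j\zeta_jv_j^2)\,dv\prod_j\mu_j(d\zeta_j)$, with $v\in V$. The marginal density of $v$ is proportional to $e^{-U}$. Given $\zeta$, the vector $v$ is standard Gaussian on $V$ for the inner product $\sum_j\zeta_jx_jy_j$. Given $v$, the $\zeta_j$ are independent, and the transform yields
\[
\E(\zeta_j\mid v)=(v_j^2+\theta_j^2)^{-1/2},\qquad\E(e^{\zeta_jy/2}\mid v)\le e^{y/\theta_j}\quad(0\le y\le\theta_j^2).
\]
In particular, the test $s=\nabla U(v)$ has coordinates $s_j=\E(\zeta_jv_j\mid v)$.

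\emph{Part 1.} Given $\zeta$, the sum $\sum_j\zeta_jv_jz_j$ is centered Gaussian with variance at most $\sum_j\zeta_jz_j^2$. If $|z_j|\le\theta_j$ for all $j$, Jensen's inequality gives
\[
\E e^{\langle s,z\rangle}\le\E e^{\sum_j\zeta_jv_jz_j}\le\E e^{\sum_j\zeta_jz_j^2/2}\le e^{\sum_jz_j^2/\theta_j}.
\]
Any coordinate with $|z_j|>\theta_j$ satisfies $|s_jz_j|\le z_j^2/\theta_j$. So the final bound holds for all $z$. By Chernoff's bound and a union bound, all $M$ random tests satisfy $\langle s,z\rangle^2\le4\sigma^2(12L+x)/k$ with probability at least $1-2e^{-x}$. The spanner tests contribute at most $\delta\|z\|_1\le\delta\sigma$. This proves the claim if $L=\log(ep)$. If $L=k$, then $\delta=1/4$, and $\|z\|_\cS\le\|z\|_1\le\sigma$ suffices.

\emph{Part 2.} Fix $u\in V$ with $\|u\|_1=1$. Let $s^0=\operatorname{sign}(u)$ and $G(\eta)=\E e^{\eta\langle s^0,v\rangle}$. By symmetry, $G\ge1$. The bounds $\|v\|_1-k\le U(v)\le\|v\|_1$ and a change of scale give
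\[
G(1/2)\le e^k\,\frac{\int_Ve^{-\|v\|_1/2}dv}{\int_Ve^{-\|v\|_1}dv}=(2e)^k\le e^{2k}.
\]
The mixture representation gives $G(\eta)=\E e^{\eta^2Q/2}$, where $Q$ is the conditional variance of $\langle s^0,v\rangle$. Since $16\delta^2\le1$, Jensen's inequality yields $G(2\delta)\le G(1/2)^{16\delta^2}\le e^{2L}$.

Let $\PP_\delta$ have density proportional to $e^{-U(v)+\delta\langle s^0,v\rangle}$ on $V$. This density is smooth and decays exponentially, so its derivative in direction $u$ integrates to zero. Therefore $\E_\delta\langle s,u\rangle=\delta$. As $\langle s,u\rangle\le1$, the event $\mathcal B=\{\langle s,u\rangle\ge\delta/2\}$ has $\PP_\delta(\mathcal B)\ge\delta/2$. By Cauchy--Schwarz,
\[
\PP(\mathcal B)\ge\frac{\PP_\delta(\mathcal B)^2}{G(2\delta)}\ge\frac{\delta^2}4e^{-2L}\ge\frac{e^{-3L}}{64}.
\]
So all $M$ draws miss $\mathcal B$ with probability at most $\exp(-8e^{2L})\le e^{-8k^2}$.

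The $\ell_1$ unit sphere of $V$ has a $\delta/4$-net with at most $(1+8/\delta)^k\le(33\sqrt k)^k$ points. Except with probability $(33\sqrt k)^ke^{-8k^2}\le(2k)^{-4}$, every net point has a test with value at least $\delta/2$. In that case $\delta\Delta\le4$. The spanner tests guarantee $\delta\Delta\le2k$ in all cases. Hence $\E(\delta\Delta)^4\le4^4+1$.
\end{proof}

\end{document}
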